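\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}

\title{The price of passing the bottleneck: constant, logarithmic and linear data rates for linear quantized tracking protocols under DoS attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits followers must exchange to track an exponentially unstable leader under Denial-of-Service (DoS) attacks. The resilience guaranteed by the controller of Feng, Ran, Zhang, Xie and Xu has a ceiling, set by the leader's data rate, and a bottleneck, set by the network. We determine the cost of passing the bottleneck for linear consensus protocols. In such a protocol, all followers apply the same linear maps to their own and to Laplacian-weighted relative signals, messages have a fixed dimension, and saturation must be avoided for all quantization errors within the error bound. Unlimited memory, time-varying gains tuned to the graph, and agent-dependent but data-independent scaling are allowed. Consider undirected networks of $N$ followers with a fixed bound on the ratio of degree to connectivity, and attack levels below the ceiling. The worst-case message length is $\Theta(1)$ below the bottleneck, $\Theta(\log N)$ between the bottleneck and an explicit second threshold, and $\Theta(N)$ above that threshold. Within this class, the bottleneck is therefore exactly the limit of resilience with a data rate independent of the network size.
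\end{abstract}

\section{Introduction}

In cooperative tracking, a group of followers has to reproduce the trajectory of a leader that only some of them can hear. If the leader is exponentially unstable, the followers must gain precision about its state faster than that state grows. Quantization limits what one transmission can carry, and DoS attacks \cite{DT} limit how many transmissions succeed. The tolerable fraction of lost transmissions is called the resilience.

Feng, Ran, Zhang, Xie and Xu \cite{F} designed a quantized tracking controller for heterogeneous followers and found two limits on the resilience that it guarantees. The \emph{ceiling} comes from the data rate of the leader. The \emph{bottleneck} comes from the contraction factor of the consensus iteration among the followers. Their condition is a sufficient one, for a controller with a static gain and one scaling parameter shared by all followers. Their quantizer range contains a factor $\sqrt N$, where $N$ is the number of followers. They leave open the optimization of the gain, the use of distributed scaling parameters, and acceleration. This paper determines what these three changes can achieve together.

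Quantized consensus with zooming has been developed in \cite{Carli,Li,YX}, and under DoS attacks in \cite{FI,FT,Ran}. The sufficient numbers of levels in \cite{Carli,FI} also grow with $N$. The designs in \cite{Li,Ran} need only a fixed number of levels, but their gain tends to zero as $N$ grows, which is not possible when an unstable leader prescribes the convergence rate. Without quantization, consensus can be accelerated by momentum \cite{GV} and made to terminate in finite time by gains tuned to the spectrum \cite{HJOV,Yi}. In optimization, acceleration has been combined with zooming quantizers \cite{Pu} and is known to amplify errors \cite{DGN}. The lower bounds for averaging in \cite{OT,NOOT} concern algorithms with a scalar state or with a static quantizer. We know of no earlier lower bound on the number of levels that permits zooming, memory and graph-dependent gains.

We consider \emph{linear consensus protocols} (Definition \ref{def:protocol}). As in \cite{F}, all followers use the same linear maps, see their neighbors only through the Laplacian-weighted sum of differences, and send vectors of a fixed dimension. The scaling does not depend on the data, and the protocol has to work for all quantization errors within the error bound. Memory, gains and the scaling of each follower are otherwise arbitrary. Let $\rho>1$ be the spectral radius of the leader. We fix a class of undirected networks by bounding the ratio of degree to connectivity, and denote by $\kappa$ the resulting bound on the Laplacian eigenratio. Put
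\begin{equation}\label{eq:thresholds}
\delta_1=1-\frac{\log\rho}{\log\frac{\kappa+1}{\kappa-1}},\qquad
\delta_2=1-\frac{\log\rho}{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}} .
\end{equation}
The level $\delta_1$ is the bottleneck of \cite{F} on this class, with the best choice of its gain. For an attack level $\delta$ below the ceiling, we prove that the number of bits per message needed on the worst network is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Attack level & Bits per message & Attained by\\ \hline
$\delta<\delta_1$ & $\Theta(1)$ & distributed scaling\\
$\delta_1<\delta<\delta_2$ & $\Theta(\log N)$ & momentum\\
$\delta_2<\delta$ & $\Theta(N)$ & periodic gains tuned to the graph\\ \hline
\end{tabular}
\end{center}
Thus the result of \cite{F} can be improved by removing the dependence on $N$, or by raising the bottleneck, but no linear consensus protocol does both.

The three designs combine known devices. The main contribution is the pair of lower bounds. They hold for protocols that have no transfer function, that are tailored to the graph, and that only have to converge asymptotically. The main tool is an inequality for triangular matrix pencils (Lemma \ref{lem:pencil}). We derive it from Szeg\H{o}'s determinant inequality \cite{HL} and the potential theory used for polynomial iterations \cite{DTT}.

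Section 2 sets up the framework, Section 3 gives the controllers, and Section 4 proves the lower bounds and the main theorem. Section 5 contains a numerical example, and Section 6 concludes.

\medskip\noindent\textbf{Notation.} Logarithms are to base 2, and $\log^+x=\max\{\log x,0\}$. Absolute values and inequalities of vectors and matrices are entrywise. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms and the induced matrix norms, and $\rho(\cdot)$ for the spectral radius. The vector of ones is $\one$, the unit vectors are $\mathbf e_j$, and $\otimes$ is the Kronecker product. The symbol $\oint$ denotes the mean over the unit circle $|\xi|=1$.

\section{Framework}

\noindent\textbf{Communication graph:} The followers form a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\mathcal L_G$. Follower $i$ hears the leader if $a_{i0}>0$. Let $H=\mathcal L_G+\operatorname{diag}(a_{10},a_{20},\dots)$. For $s\in(0,1)$, let $\mathfrak G_N(s)$ be the class of networks with at most $N$ followers such that
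\[
\max_i H_{ii}\le1,\qquad \lambda_{\min}(H)\ge1-s .
\]
The first condition is a normalization of the weights. We identify a network with $P=I-H$. Then $\mathfrak G_N(s)$ consists exactly of the symmetric, nonnegative, irreducible matrices of size at most $N$ with $P\one\le\one$ and $\rho(P)\le s$. The eigenvalues of $H$ lie in $[1-s,1+s]$. We put
\[
\kappa=\frac{1+s}{1-s},\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\quad \frac s2\Big(\sigma+\frac1\sigma\Big)=1 .
\]

\noindent\textbf{System description:} The leader is $v(k+1)=Sv(k)$, where $v(k)\in\mathbb R^n$ and $\|v(0)\|_\infty\le C_v$ for a known $C_v>0$. We assume $\rho:=\rho(S)>1$, and let $h$ be the sum of $\log^+|\lambda|$ over the eigenvalues of $S$. The followers are
\[
x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k).
\]
As in \cite{F}, there are $K_i,F_i,V_i$ with $\rho(A_i+B_iK_i)<1$, $F_iS=A_iF_i+B_iV_i$ and $C_iF_i=I$. Given an estimate $z_i$ of $v$, follower $i$ applies $u_i=K_ix_i+(V_i-K_iF_i)z_i$. Then $x_i-F_iv$ obeys a stable linear recursion driven by $z_i-v$, so $z_i-v\to0$ implies $y_i-v\to0$. We can therefore concentrate on the estimates.

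\subsection{Time-constrained DoS}

Transmissions are attempted at times $k\Delta$, $k=1,2,\dots$. An attack blocks all links simultaneously, and acknowledgments tell every agent which attempts have succeeded. Following \cite{DT,F}, an attack has \emph{level at most} $\delta\in[0,1)$ if there are constants $\eta_1,\eta_2,\tau_D,T$ with
\[
1/T+\Delta/\tau_D\le\delta
\]
such that every time interval of length $\tau$ contains at most $\eta_1+\tau/\tau_D$ onsets of DoS and at most $\eta_2+\tau/T$ time under DoS. We allow $T$ and $\tau_D$ to be infinite.

We call the $t$-th successful transmission \emph{round} $t$, and let $\nu(k)$ be the number of rounds up to step $k$. A DoS interval of length $\tau$ blocks at most $1+\tau/\Delta$ attempts. Hence
\begin{equation}\label{eq:nu}
\nu(k)\ge(1-\delta)k-O(1).
\end{equation}
The \emph{pulse attack} blocks the steps with $\lfloor\delta k\rfloor>\lfloor\delta(k-1)\rfloor$ by pulses of zero length. It has level at most $\delta$ and gives $\nu(k)=k-\lfloor\delta k\rfloor$.

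\subsection{Linear consensus protocols}

Fix the message dimension $r\ge n$ and the leader's data rate $R_0\in\mathbb Z_{\ge1}$.

\begin{definition}\label{def:protocol}
A \emph{linear consensus protocol} has the following form.
\begin{itemize}
\item[(P1)] In round $t$ the leader broadcasts $R_0$ bits. From the bits received so far, its neighbors compute a common vector $q_0(t)\in\mathbb R^r$. This encoder and decoder are arbitrary.
\item[(P2)] Follower $i$ quantizes a message $m_i(t)\in\mathbb R^r$, using a vector $\theta_i(t)\in\mathbb R^r_{>0}$ of scaling parameters. The follower and its neighbors obtain $q_i(t)=m_i(t)+e_i(t)$, where $e_i(t)$ is the quantization error. The follower then forms
\[
w_i(t)=\sum_{j\ge0}a_{ij}\big(q_j(t)-q_i(t)\big).
\]
\item[(P3)] The message $m_i(t)$ is a linear function of $\{q_i(\tau),w_i(\tau)\}_{\tau<t}$. The estimate $z_i(k)$ is a linear function of $\{q_i(\tau),w_i(\tau)\}_{\tau\le\nu(k)}$. These linear functions are the same for all followers.
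\end{itemize}
The linear functions and the scaling parameters may depend in any way on the network, on time and on the DoS history. They do not depend on $v(0)$ or on the errors.
\end{definition}

A uniform quantizer with $M$ levels and step $2\theta$ has error at most $\theta$ on the range $[-M\theta,M\theta]$. As is usual \cite{Lib}, we specify the quantizer by these two numbers only.

\medskip\noindent\textbf{Control objectives:} A protocol \emph{tolerates level $\delta$ with $M\ge2$ levels} if
\[
|m_i(t)|\le M\theta_i(t)\ \text{ for all } i,t,\qquad z_i(k)-v(k)\to0\ \text{ for all } i,
\]
for every attack of level at most $\delta$, every admissible $v(0)$, and all errors with $|e_i(t)|\le\theta_i(t)$. Let $M_N(\delta)$ be the least $M$ for which each network in $\mathfrak G_N(s)$ has such a protocol. The message length is
\[
b_N(\delta)=r\log M_N(\delta).
\]

\begin{remark}
The controller of \cite{F}, with its observers started at zero, has the form (P1)--(P3) with $r=n$. In the notation used there, at a successful step $k$ one takes
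\[
m_i=\bar z_i(k)-\bar S\hat z_i(k-1),\quad q_i=\hat z_i(k)-\bar S\hat z_i(k-1),\quad q_0=\hat v(k)-\bar S\hat v(k-1).
\]
Its analysis uses only the range and the error bound of the followers' quantizer. Definition \ref{def:protocol} also covers error feedback, since $e_i=q_i-m_i$, and filters of any order. For identical followers started at rest, the output $y_i$ is itself an estimate of the form (P3). Our lower bounds therefore apply to output tracking as well.
\end{remark}

\begin{remark}\label{rem:bottleneck}
The bottleneck in \cite[Theorem 1]{F} is $1-\log\gamma_2/\log(\gamma_2/\gamma_1)$. Here $\gamma_2>\rho$ and $\rho(G)<\gamma_1<1$, where $G=I\otimes\bar S-H\otimes\bar K$, the matrix $\bar S$ is a triangular form of $S$, and the gain $\bar K$ is triangular. The choice $\bar K=\bar S$ gives $\rho(G)\le s\rho$ on all of $\mathfrak G_N(s)$. On the two-follower network where $H$ has eigenvalues $1\pm s$, no triangular gain gives less. So the best bound that this theorem gives for the whole class is $1-\log\rho/\log(1/s)=\delta_1$.

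The ceiling is
\[
\delta_c=1-h/R_0 .
\]
For $\delta>\delta_c$ no protocol can succeed. Under the pulse attack, the leader has delivered $R_0\nu(k)$ bits by step $k$, while volumes in its unstable subspace have grown by $2^{hk}$. This is the standard data-rate argument \cite{TM}.
\end{remark}

Throughout the paper we write $\gamma_\delta=\rho^{-1/(1-\delta)}$ for the contraction per round that level $\delta$ calls for. Then $\delta<\delta_1$ is equivalent to $\gamma_\delta>s$, and $\delta<\delta_2$ is equivalent to $\gamma_\delta>\sigma$.

\section{Controller design}

The first design scales the quantizers by the Perron vector of $P$. Such weights are classical in $\ell_\infty$ robustness analysis \cite{KP}, and are used in \cite{ACF} for size-independent synchronization bounds. The second design is the stationary Chebyshev iteration \cite{GV}. The third uses the finite-time gains discussed in \cite{HJOV,Yi}.

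\begin{proposition}\label{prop:upper}
Let $0\le\delta<\delta_c$.
\begin{itemize}
\item[a)] If $\delta<\delta_1$, then $M_N(\delta)\le1+(1+s)/(\gamma_\delta-s)$ for all $N$.
\item[b)] If $\delta<\delta_2$, then $M_N(\delta)=O(\sqrt N)$.
\item[c)] In all cases, $\limsup_{N\to\infty}b_N(\delta)/N\le r\log(\kappa/\gamma_\delta)$.
\end{itemize}
\end{proposition}

\begin{proof}
After a change of coordinates, which only changes $C_v$, the matrix $S$ is in real Jordan form. Let $\rho_l$ be the modulus of the eigenvalue belonging to coordinate $l$. The followers compute estimates $\zeta_i(t)$ of $v(0)$ and set $z_i(k)=S^k\zeta_i(\nu(k))$. Coordinates with $\rho_l<1$ are estimated by zero, and unused entries of the messages are zero.

For $\rho_l\ge1$, put $\gamma_l=(1-\epsilon)\rho_l^{-1/(1-\delta)}$ with a small $\epsilon>0$. By \eqref{eq:nu}, it suffices to estimate coordinate $l$ with error $O(\gamma_l^t)$, because $k^n\rho_l^k\gamma_l^{\nu(k)}\to0$.

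Since $\delta<\delta_c$, we have $\sum_l\log(1/\gamma_l)<R_0$ for small $\epsilon$. Choose rationals $R_l\ge\log(1/\gamma_l)$ with sum at most $R_0$. By a periodic schedule, the leader sends $R_lt-O(1)$ binary digits of $v_l(0)$ in the first $t$ rounds.

We now treat one coordinate, and write $a=v_l(0)$ and $\gamma=\gamma_l\ge(1-\epsilon)\gamma_\delta$. The leader's neighbors know numbers $a(t)$ with $a(0)=0$ and $|a(t)-a|\le C_0\gamma^t$. Set $q_0(t)=a(t)-a(t-1)$, $q_i(0)=0$, and
\begin{equation}\label{eq:controller}
m_i(t+1)=g_t\sum_{\tau\le t}w_i(\tau)+\beta q_i(t),\qquad \zeta_i(t)=\sum_{\tau\le t}q_i(\tau),\qquad t\ge0 .
\end{equation}
Stack the followers, and let $\varepsilon(t)=\zeta(t)-a\one$ and $\varepsilon(-1)=\varepsilon(0)$. Since $\sum_{\tau\le t}w(\tau)=-H(\zeta(t)-a(t)\one)$, we obtain
\begin{align}
\varepsilon(t+1)&=(I-g_tH)\varepsilon(t)+\beta\big(\varepsilon(t)-\varepsilon(t-1)\big)+f(t),\label{eq:error}\\
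f(t)&=g_t\big(a(t)-a\big)H\one+e(t+1).\nonumber
\end{align}
Note that $0\le H\one\le\one$ and $m(t+1)=\varepsilon(t+1)-\varepsilon(t)-e(t+1)$.

a) Take $\epsilon$ so small that $\gamma>s$, and let $g_t=1$ and $\beta=0$. Let $\omega$ be a Perron vector of $P$, scaled so that $\omega\ge\one/\epsilon$, and put $\theta(t+1)=C_0\gamma^t\omega$. Then $|f(t)|\le(1+\epsilon)\theta(t+1)$. Since $P\ge0$ and $P\omega\le s\omega$, induction in \eqref{eq:error} gives
\[
|\varepsilon(t)|\le\frac{1+\epsilon}{\gamma-s}\,\theta(t+1).
\]
From $m(t+1)=-(I-P)\varepsilon(t)+(a(t)-a)H\one$ we get
\[
|m(t+1)|\le\Big(\frac{(1+s)(1+\epsilon)}{\gamma-s}+\epsilon\Big)\theta(t+1).
\]
Hence any integer $M>(1+s)/(\gamma_\delta-s)$ suffices when $\epsilon$ is small.

b) Take $\epsilon$ so small that $\gamma>\sigma$. Let $g_t=1+\sigma^2$, $\beta=\sigma^2$ and $\theta(t+1)=C_0\gamma^t\one$. Then \eqref{eq:error} becomes
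\[
\varepsilon(t+1)=2\sigma(P/s)\varepsilon(t)-\sigma^2\varepsilon(t-1)+f(t).
\]
Its impulse response is $\sigma^jU_j(P/s)$, where $U_j$ is the Chebyshev polynomial of the second kind. This has norm at most $(j+1)\sigma^j$. Since $\|f(t)\|\le3\sqrt NC_0\gamma^t$, we get $\|\varepsilon(t)\|\le C\sqrt NC_0\gamma^t$, where $C$ depends only on $\gamma$ and $\sigma$. Thus $O(\sqrt N)$ levels suffice.

c) Let $\beta=0$ and $\theta(t+1)=C_0\gamma^t\one$, and let $g_t$ run periodically through the reciprocals of the eigenvalues of $H$. Each factor $I-g_tH$ has norm at most $\kappa$, and any $N$ consecutive factors multiply to zero. Since $\|f(t)\|\le2\kappa\sqrt NC_0\gamma^t$, we get $\|\varepsilon(t)\|\le3N^{3/2}(\kappa/\gamma)^NC_0\gamma^t$. Thus $\log M\le N\log(\kappa/\gamma)+O(\log N)$ suffices. Finally let $\epsilon\to0$.
\end{proof}

\section{Resilience analysis}

We now show that no linear consensus protocol does better in order of magnitude. Over a finite horizon, the protocol is described by a triangular matrix pencil. Absence of saturation bounds the inverse of this pencil at the network matrix. On the other hand, one entry of the inverse is exponentially large at the point corresponding to $H=0$, where the followers hear nothing. We show that these two facts are incompatible when there are too few levels.

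\subsection{An inequality for triangular pencils}

A \emph{triangular pencil} of size $d$ is a matrix $\cP(x)=I-\mathcal A-x\mathcal B$, where $\mathcal A$ and $\mathcal B$ are real and strictly lower triangular. Rows and columns are indexed by $0,\dots,d-1$. The inverse $\cT(x)=\cP(x)^{-1}$ has polynomial entries. For a square matrix $X$, we write $\cT(X)$ for the block matrix $[\cT_{\alpha\beta}(X)]$.

Let $p_+,p_->0$. We say that $X$ \emph{contains a $(p_+,p_-)$-line of length $L$} if there are real matrices $\Pi$, with rows $\pi_1,\dots,\pi_L$, and $\Lambda$ such that $\Pi\Lambda=I_L$, $\|\Pi\|_\infty\le1$, $\|\Lambda\|_\infty\le1$ and
\begin{equation}\label{eq:line}
\pi_\ell X=p_+\pi_{\ell+1}+p_-\pi_{\ell-1},\qquad 1<\ell<L .
\end{equation}

\begin{lemma}\label{lem:pencil}
Let $\cT$ be the inverse of a triangular pencil of size $d$, with entries of degree at most $D$. Suppose that $X$ contains a $(p_+,p_-)$-line of length $L\ge3$ and that $\|\cT(X)\|_\infty\le K$. Then every entry $\varphi$ of $\cT$ satisfies, for all complex $\xi$ with $|\xi|>1$,
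\[
\log\big|\varphi(p_+\xi+p_-/\xi)\big|\le D\log|\xi|+\frac{|\xi|+1}{|\xi|-1}\left(\frac{d\log(2LK^2)}{L-2}+\log(7K)\right).
\]
\end{lemma}

The proof is in the Appendix. The lemma needs no bound on $\mathcal A$ or $\mathcal B$, and $D$ may be much larger than $L$. This is what allows arbitrary gains and an infinite horizon on a fixed finite graph.

\subsection{The networks}

Our networks are products of three factors.

\medskip\noindent\textbf{Base:} Let $P_b$ be any primitive network matrix with $\rho(P_b)=s$. One may take the $1\times1$ matrix $[s]$. Let $\omega$ be its Perron vector with largest entry $1$, and let $1/c_b$ be the smallest entry.

\medskip\noindent\textbf{Path:} Let $L\ge3$ be such that $2L+1$ is prime. Let $J$ be the $L\times L$ matrix with $J_{\ell,\ell+1}=J_{\ell+1,\ell}=J_{LL}=1/2$ and all other entries zero. It has the orthogonal eigenvectors
\[
\phi_j(\ell)=\sin(\ell\vartheta_j),\qquad \vartheta_j=\frac{(2j-1)\pi}{2L+1},\qquad j=1,\dots,L,
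\]
with eigenvalues $\cos\vartheta_j$. The prime $2L+1$ does not divide $\ell(2j-1)$, so $|\phi_j(\ell)|\ge\sin\frac{\pi}{2L+1}\ge1/L$. Moreover,
\[
(1-\cos\vartheta_j)\phi_j^T\one=\phi_j^T(I-J)\one=\phi_j(1)/2\ne0 .
\]
Thus $\chi_j=\omega\otimes\phi_j$ is an eigenvector of $P_b\otimes J$ with eigenvalue $x_j=s\cos\vartheta_j$, and
\begin{equation}\label{eq:flat}
\frac{\one}{c_bL}\le|\chi_j|\le\one,\qquad \chi_j^T\one\ne0 .
\end{equation}
With $\Pi=\Lambda=I$, the matrix $sJ$ contains an $(s/2,s/2)$-line of length $L$.

\medskip\noindent\textbf{Cayley graph:} Let $Q$ be the transition matrix of the simple random walk on a finite connected undirected Cayley graph. The trivial case $Q=[1]$ is allowed. For every polynomial $\varphi$, the matrix $\varphi(Q)$ is symmetric and commutes with a transitive group of permutations. So each of its columns has $1$-norm equal to $\|\varphi(Q)\|_\infty$. We use the following construction of Margulis \cite{Mar}.

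\begin{lemma}\label{lem:cayley}
For each integer $\mu\ge1$ there is $C_\mu$ such that, for every $L'\ge3$, some such $Q$ of size at most $C_\mu^{L'}$ contains a $(1-\frac1{2\mu},\frac1{2\mu})$-line of length $L'$.
\end{lemma}

\begin{proof}
By Sanov's theorem, the matrices $\mathsf a=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$ and $\mathsf b=\left[\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right]$ freely generate a free group. Hence so do $\mathsf g_i=\mathsf a^i\mathsf b\mathsf a^{-i}$, $i=1,\dots,\mu$. Let $C=\max_i\|\mathsf g_i^{\pm1}\|_\infty$. The reduced words of length less than $L'$ are distinct integer matrices with entries at most $C^{L'}$ in absolute value. They remain distinct modulo $n_0=2C^{L'}+1$.

Take the Cayley graph of the group generated by the $\mathsf g_i$ modulo $n_0$. It has at most $n_0^4$ vertices. Let $\pi_\ell$ be the uniform distribution on the reduced words of length $\ell-1$, and let column $\ell$ of $\Lambda$ be the indicator of this set. These sets are disjoint, so $\Pi\Lambda=I$ and both matrices have $\infty$-norm $1$. A step of the walk shortens a nonempty reduced word with probability $1/(2\mu)$ and lengthens it otherwise. In both cases a uniformly distributed word remains uniformly distributed. This gives \eqref{eq:line}.
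\end{proof}

The network that we use is
\begin{equation}\label{eq:network}
P=P_b\otimes J\otimes Q .
\end{equation}
It is symmetric and nonnegative, with row sums at most $1$ and $\rho(P)=x_1<s$. It is irreducible because $P_b$ and $J$ are primitive and $Q$ is irreducible. Hence it belongs to $\mathfrak G_N(s)$ whenever its size is at most $N$.

\subsection{From a protocol to a pencil}

In the rest of this section, constants denoted by $c$ or $C$, and terms $O(1)$ in inequalities involving the time $k$, may depend on the network and the protocol. They do not depend on $k$.

\begin{lemma}\label{lem:reduction}
Suppose that a linear consensus protocol tolerates level $\delta$ with $M$ levels on the network \eqref{eq:network}. Let $K_0=c_bL(M+1)$. For every $k$, with $t=k-\lfloor\delta k\rfloor$, there is a triangular pencil of size $d=rt+2$ whose inverse $\cT$ has entries of degree at most $t+1$ and satisfies, for all $\alpha$ and $j$,
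\begin{equation}\label{eq:three}
|\cT_{\alpha0}(x_j)|\le1,\qquad
\sum_{\beta\ge1}\|\cT_{\alpha\beta}(x_jQ)\|_\infty\le K_0,\qquad
|\cT_{d-1,0}(1)|\ge c\rho^k,
\end{equation}
where $c>0$.
\end{lemma}

\begin{proof}
\emph{The pencil.} Fix the pulse attack. Fix an admissible $v(0)$ that is not annihilated by some left eigenvector of $S$ whose eigenvalue has modulus $\rho$. Then $q_0(\cdot)$ is a fixed sequence, and for each $k$ some coordinate $l$ has $|v_l(k)|\ge c\rho^k$.

Define vectors $X_0,\dots,X_{d-1}$, each indexed by the followers. Let $X_0=\one$. Let $X_1,\dots,X_{rt}$ be the $r$ components of $q(1),\dots,q(t)$, in chronological order. Let $X_{d-1}$ consist of the $l$-th coordinates of the errors $z_i(k)-v(k)$. Each component of $w(\tau)$ equals $(P-I)(q(\tau)-q_0(\tau)X_0)$. By (P3), there are therefore scalars $\mathcal A_{\alpha\beta},\mathcal B_{\alpha\beta}$ such that
\[
X_\alpha=\sum_{\beta<\alpha}(\mathcal A_{\alpha\beta}I+\mathcal B_{\alpha\beta}P)X_\beta+E_\alpha .
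\]
Here $E_0=\one$, $E_{d-1}=0$, and the other $E_\alpha$ are the quantization errors. This defines a triangular pencil, and $X_\alpha=\sum_\beta\cT_{\alpha\beta}(P)E_\beta$.

Signals of the same round do not depend on each other. Hence $(\mathcal A+x\mathcal B)^{t+2}=0$, and the entries of $\cT$ have degree at most $t+1$. If $P$ is replaced by the scalar $1$ and the errors by zero, then $w$, $q$ and $z$ all vanish. Thus $\cT_{d-1,0}(1)=-v_l(k)$.

\emph{The bounds.} For $1\le\alpha\le rt$, let $\theta_\alpha$ be the vector of scaling parameters belonging to $X_\alpha$. Absence of saturation gives $|X_\alpha|\le(M+1)\theta_\alpha$ for all admissible errors.

The tracking errors are continuous affine functions of the normalized quantization errors, which range over the unit ball of $\ell_\infty$. At each point of this ball they are bounded in $k$. By the uniform boundedness principle, they are bounded by one constant $\Gamma>0$ for all $k$ and all admissible errors. Put $\theta_{d-1}=\Gamma\one$.

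For a given follower and a given $\alpha$, we may choose the signs of all the errors so that their contributions add up. This yields
\[
|\cT_{\alpha0}(P)\one|+\sum_{\beta\ge1}|\cT_{\alpha\beta}(P)|\,\theta_\beta\le(M+1)\theta_\alpha,\qquad 1\le\alpha\le d-1 .
\]
For $\alpha=d-1$ the left side includes the diagonal term $\theta_{d-1}$, and is at most $2\Gamma\one$. Sum over the followers and write $\bar\theta_\alpha=\one^T\theta_\alpha$. Then
\begin{equation}\label{eq:summed}
\|\cT_{\alpha0}(P)\one\|_1+\sum_{\beta\ge1}\bar\theta_\beta\min_i\|\cT_{\alpha\beta}(P)\mathbf e_i\|_1\le(M+1)\bar\theta_\alpha .
\end{equation}

\emph{Removing the distributed scaling.} For every polynomial $\varphi$ we have
\[
(\chi_j^T\otimes I)\varphi(P)=\varphi(x_jQ)(\chi_j^T\otimes I),\qquad \|\chi_j^T\otimes I\|_1\le1 .
\]
Apply this identity to $\mathbf e_i$ and to $\one$, and use \eqref{eq:flat} and $Q\one=\one$. This gives
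\[
\|\varphi(P)\mathbf e_i\|_1\ge\frac{\|\varphi(x_jQ)\|_\infty}{c_bL},\qquad
\|\varphi(P)\one\|_1\ge|\chi_j^T\one|\,|\varphi(x_j)| .
\]
Hence \eqref{eq:summed} implies, for $\alpha\ge1$,
\[
|\cT_{\alpha0}(x_j)|\le C\bar\theta_\alpha,\qquad
\sum_{\beta\ge1}\|\cT_{\alpha\beta}(x_jQ)\|_\infty\bar\theta_\beta\le K_0\bar\theta_\alpha .
\]
Set $\bar\theta_0=1/C$ and conjugate the pencil by $\operatorname{diag}(\bar\theta_\alpha)$, which replaces $\cT_{\alpha\beta}$ by $\cT_{\alpha\beta}\bar\theta_\beta/\bar\theta_\alpha$. The result is again a triangular pencil, and it satisfies the first two bounds in \eqref{eq:three}. The third holds because $\bar\theta_0$ and $\bar\theta_{d-1}$ do not depend on $k$.
\end{proof}

We first apply Lemma \ref{lem:pencil} to the path. Since $|\varphi(x_j)|\le\|\varphi(x_jQ)\|_\infty$, the bounds \eqref{eq:three} give $\|\cT(x_j)\|_\infty\le K_0+1$. With normalized eigenvectors $\hat\phi_j$, we have
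\[
\cT(sJ)=\sum_j\cT(x_j)\otimes\hat\phi_j\hat\phi_j^T,\qquad \sum_j|\hat\phi_j(\ell)\hat\phi_j(\ell')|\le1 .
\]
Therefore $\|\cT(sJ)\|_\infty\le L(K_0+1)\le c_bL^2(M+2)$. Put
\begin{equation}\label{eq:eps1}
\epsilon_1=\frac{r\log\big(2c_b^2L^5(M+2)^2\big)}{L-2}.
\end{equation}
For fixed $|\xi|>1$, Lemma \ref{lem:pencil} now gives, uniformly over the entries $\varphi$ of $\cT$,
\begin{equation}\label{eq:path}
\log\Big|\varphi\Big(\frac s2\big(\xi+\xi^{-1}\big)\Big)\Big|\le t\Big(\log|\xi|+\frac{|\xi|+1}{|\xi|-1}\,\epsilon_1\Big)+O(1).
\end{equation}

\subsection{The lower bounds}

\begin{proposition}\label{prop:linear}
If a linear consensus protocol tolerates level $\delta$ with $M$ levels on the network $P_b\otimes J$, then
\begin{equation}\label{eq:explicit}
r\log\big(2c_b^2L^5(M+2)^2\big)\ge\frac{L-2}{\sqrt\kappa}\,\log\frac{\sigma}{\gamma_\delta}.
\end{equation}
\end{proposition}

\begin{proof}
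Take $Q=[1]$, and apply \eqref{eq:path} to $\cT_{d-1,0}$ with $\xi=1/\sigma$. Then $\frac s2(\xi+\xi^{-1})=1$ and $(\xi+1)/(\xi-1)=\sqrt\kappa$. By \eqref{eq:three},
\[
k\log\rho\le t\big(\log(1/\sigma)+\sqrt\kappa\,\epsilon_1\big)+O(1).
\]
Divide by $t$ and let $k\to\infty$. Since $(k/t)\log\rho\to\log(1/\gamma_\delta)$, we get $\sqrt\kappa\,\epsilon_1\ge\log(\sigma/\gamma_\delta)$. This is \eqref{eq:explicit}.
\end{proof}

\begin{proposition}\label{prop:log}
If $\delta>\delta_1$, there is $c_0>0$, depending only on $s$ and $\gamma_\delta$, such that $b_N(\delta)\ge c_0\log N$ for all large $N$.
\end{proposition}

\begin{proof}
Let $g=\log(s/\gamma_\delta)>0$, and fix $\mu$ with $-\log(1-\frac1{2\mu})\le g/4$. For a large $L'$, take $Q$ from Lemma \ref{lem:cayley}. By Bertrand's postulate, we can choose $L\in[L'^2,2L'^2]$ with $2L+1$ prime. Suppose that a protocol tolerates level $\delta$ on the network \eqref{eq:network}, with
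\begin{equation}\label{eq:few}
r\log M\le\frac{gL'}{4\kappa}.
\end{equation}
Then $\epsilon_1\to0$ as $L'\to\infty$, by \eqref{eq:eps1}.

We want to apply Lemma \ref{lem:pencil} to $X=x_1Q$. The bounds \eqref{eq:three} control all block columns of $\cT(x_1Q)$ except column $0$, which describes the response to the leader. We control that column by means of the path. Use \eqref{eq:path} on the circle $|\xi|=1+\sqrt{\epsilon_1}$, whose image is an ellipse around $[-s,s]$. By the maximum principle, every entry of $\cT$ is at most $2^{\epsilon_2t+O(1)}$ in absolute value on $[-s,s]$, where
\[
\epsilon_2=\log(1+\sqrt{\epsilon_1})+(2+\sqrt{\epsilon_1})\sqrt{\epsilon_1}.
\]
The matrix $x_1Q$ is symmetric, has its spectrum in $[-s,s]$, and has a size independent of $k$. Hence $\|\cT_{\alpha0}(x_1Q)\|_\infty\le2^{\epsilon_2t+C}$ for all $\alpha$.

A diagonal conjugation of the pencil multiplies the entries $\cT_{\alpha0}$, $\alpha\ge1$, by $2^{-\epsilon_2t-C}$ and leaves the others unchanged. After this conjugation,
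\[
\|\cT(x_1Q)\|_\infty\le K_0+1,\qquad \log|\cT_{d-1,0}(1)|\ge k\log\rho-\epsilon_2t-O(1).
\]

The matrix $x_1Q$ contains a line of length $L'$ with $p_+=x_1(1-\frac1{2\mu})$ and $p_-=\frac{x_1}{2\mu}$. The function $p_+\xi+p_-/\xi$ is at most $1$ at $\xi=1/s$ and exceeds $1$ at $\xi=1/p_+$. So it equals $1$ at some $\xi\in[1/s,1/p_+]$, and there $(\xi+1)/(\xi-1)\le\kappa$. Apply Lemma \ref{lem:pencil} at this point, divide by $t$, and let $k\to\infty$. We obtain
\[
\log\frac1{\gamma_\delta}\le\log\frac1{p_+}+\epsilon_2+\frac{\kappa r\log\big(2L'(K_0+1)^2\big)}{L'-2}.
\]

Now let $L'\to\infty$. Then $x_1\to s$ and $\epsilon_2\to0$. By \eqref{eq:few} and $L\le2L'^2$, the last term is at most $g/2+o(1)$. The inequality becomes $g\le g/4+g/2+o(1)$, which is false. So \eqref{eq:few} is impossible for all large $L'$.

For a fixed base, the network has at most $(2C_\mu)^{L'}$ followers when $L'$ is large. Given $N$, take $L'=\lfloor\log N/\log(2C_\mu)\rfloor$.
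\end{proof}

\begin{theorem}\label{thm:main}
Fix a leader with $\rho>1$, a number $s\in(0,1)$, a message dimension $r\ge n$ and a leader rate $R_0$. Let $0\le\delta<\delta_c$, and let $\delta_1,\delta_2$ be given by \eqref{eq:thresholds}. For linear consensus protocols on $\mathfrak G_N(s)$ that must work for all errors $|e_i(t)|\le\theta_i(t)$, the following hold as $N\to\infty$.
\begin{itemize}
\item[a)] If $\delta<\delta_1$, then
\[
r\le b_N(\delta)\le r\log\Big(1+\frac{1+s}{\gamma_\delta-s}\Big).
\]
\item[b)] If $\delta_1<\delta<\delta_2$, then for some $c_0>0$,
\[
c_0\log N\le b_N(\delta)\le\frac r2\log N+O(1).
\]
\item[c)] If $\delta>\delta_2$, then
\[
\frac{N}{2\sqrt\kappa}\log\frac{\sigma}{\gamma_\delta}-o(N)\le b_N(\delta)\le rN\log\frac{\kappa}{\gamma_\delta}+o(N).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}. The lower bound in a) is $M\ge2$, and the one in b) is Proposition \ref{prop:log}. For c), apply Proposition \ref{prop:linear} with $P_b=[s]$ and the largest $L\le N$ for which $2L+1$ is prime. By the prime number theorem, $L=(1-o(1))N$.
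\end{proof}

\begin{remark}
\textbf{a)} The resilience is a step function of the order of the message length. With $o(\log N)$ bits, its supremum is $\min\{\delta_1,\delta_c\}$. With $\frac r2\log N+O(1)$ bits, it is $\min\{\delta_2,\delta_c\}$. Further bits bring no improvement as long as their number is $o(N)$, and $O(N)$ bits reach every level below the ceiling. A negative value here means that tracking fails even without attacks.

\textbf{b)} The lower bounds hold for every base $P_b$. A follower of \eqref{eq:network} hears the leader only if its base coordinate does or its path coordinate is $1$. So the fraction of such followers exceeds that of the base by at most $1/L$. In particular, the lower bounds do not rely on every follower being connected to the leader.

\textbf{c)} The theorem also applies without attacks. Take $\delta=0$, $S=1/\gamma$ and $R_0>\log(1/\gamma)$. Tracking then means agreeing on the constant $v(0)$ with error $o(\gamma^k)$. This costs $\Theta(1)$ bits for $s<\gamma<1$, $\Theta(\log N)$ bits for $\sigma<\gamma<s$, and $\Theta(N)$ bits for $\gamma<\sigma$.
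\end{remark}

\begin{remark}
The lower bounds describe the consensus architecture and are not limits on all communication schemes. Followers that relay the leader's bits along a spanning tree reach every level below the ceiling with $R_0$ bits per message, but this violates (P3). We also make no claim about designs that exploit the exact position of the quantizer's grid or that zoom according to the data. The simulations in \cite{Carli} show that such schemes can be faster than the underlying linear iteration.
\end{remark}

\section{Numerical example}

We evaluate the bounds for the leader $S=[1.1052\ \ 0.1105;\ 0\ \ 1.1052]$ of \cite[Example 1]{F}, with $r=2$, $R_0=4$ and $s=0.8$. Then $\kappa=9$, $\sigma=0.5$ and
\[
\delta_1\approx0.552,\qquad \delta_2\approx0.856,\qquad \delta_c\approx0.928 .
\]

At level $\delta=0.45$ we have $\gamma_\delta\approx0.8337$. By Proposition \ref{prop:upper}, $54$ levels, or $6$ bits per entry, suffice on every network of the class, whatever its size.

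At level $\delta=0.7$, the controller \eqref{eq:controller} with momentum needs $\frac12\log N+O(1)$ bits per entry. No linear consensus protocol succeeds on the whole class with a bounded number of bits.

At level $\delta=0.9$ we have $\log(\sigma/\gamma_\delta)\approx0.443$. Take the path $sJ$ with $L=5003$ followers, so that $2L+1=10007$ is prime. By \eqref{eq:explicit}, every linear consensus protocol on this network needs more than $150$ bits per entry. The leader itself sends only $4$ bits per round.

\section{Conclusions and future research}

For linear consensus protocols that are robust to bounded quantization errors, we have determined the order of the worst-case message length at every attack level below the ceiling, apart from the two thresholds. The bottleneck of \cite{F} is exactly the level up to which a size-independent data rate is possible. Passing it costs a logarithmic number of bits, and passing the second threshold costs a linear number.

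The behavior at $\delta_1$ and $\delta_2$ and the leading constants in Theorem \ref{thm:main} remain open. It would also be interesting to treat directed graphs, message dimensions that grow with $N$, and scaling rules that depend on the data.

\section*{Appendix--Proof of Lemma \ref{lem:pencil}}

Write $x(\xi)=p_+\xi+p_-/\xi$ and $\varphi=\cT_{\alpha\beta}$. Since $\cT$ has unit diagonal, $K\ge1$. We first prove
\begin{equation}\label{eq:mean}
\oint\log^+|\varphi(x(\xi))|\le\frac{d\log(2LK^2)}{L-2}+\log(7K).
\end{equation}

\medskip\noindent\emph{Step 1: restriction to the line.} Let
\[
\mathbf G=(I_d\otimes\Pi)\,\cT(X)\,(I_d\otimes\Lambda).
\]
This $dL\times dL$ matrix is block lower triangular, with diagonal blocks $\Pi\Lambda=I_L$. Hence $\det\mathbf G=1$, and $\|\mathbf G\|_\infty\le K$.

Let $\Sigma$ and $Y$ be the $(L-2)\times L$ matrices with rows $\mathbf e_\ell^T$ and $p_+\mathbf e_{\ell+1}^T+p_-\mathbf e_{\ell-1}^T$, respectively, for $1<\ell<L$. Condition \eqref{eq:line} says that $\Sigma\Pi X=Y\Pi$. So the matrix $\mathbf T=(I-\mathcal A)\otimes\Sigma-\mathcal B\otimes Y$ satisfies
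\[
\mathbf T(I_d\otimes\Pi)=(I_d\otimes\Sigma\Pi)\big((I-\mathcal A)\otimes I-\mathcal B\otimes X\big).
\]
The last factor is the inverse of $\cT(X)$. Therefore $\mathbf T\mathbf G=I_d\otimes\Sigma$, that is, $\mathbf T=(I_d\otimes\Sigma)\mathbf G^{-1}$.

\medskip\noindent\emph{Step 2: a rank-one perturbation.} Let $\tau\in\mathbb C$ with $|\tau|=1/(2K)$, and put $Z=\tau\mathbf e_\beta\mathbf e_\alpha^T$. Since $\det\cP(x)=1$,
\begin{equation}\label{eq:det}
\det(\cP(x)+Z)=1+\tau\varphi(x).
\end{equation}
Let
\[
\mathbf C=\mathbf G^{-1}+Z\otimes I_L=(I+\mathbf N)\mathbf G^{-1},\qquad \mathbf N=(Z\otimes I_L)\mathbf G .
\]
The matrix $\mathbf N$ has rank at most $L$, and $\|\mathbf N\|_\infty\le1/2$. Hence $\mathbf C$ is invertible, $|\det\mathbf C|\le(3/2)^L$ and $\|\mathbf C^{-1}\|_\infty\le2K$. The rows of $\mathbf C$ with $1<\ell<L$ form the matrix
\[
\mathbf T_\tau=(I_d\otimes\Sigma)\mathbf C=(I-\mathcal A+Z)\otimes\Sigma-\mathcal B\otimes Y .
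\]

\medskip\noindent\emph{Step 3: an upper bound on $\det\mathbf T_\tau\mathbf T_\tau^*$.} Let $V$ consist of the $2d$ columns of $\mathbf C^{-1}$ with $\ell\in\{1,L\}$. Jacobi's identity for complementary minors, applied to $\mathbf C\mathbf C^*$, gives
\[
\det\mathbf T_\tau\mathbf T_\tau^*=|\det\mathbf C|^2\det V^*V .
\]
Each of the $dL$ rows of $V$ has Euclidean norm at most $2K$, so $\operatorname{tr}V^*V\le4dLK^2$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:above}
\det\mathbf T_\tau\mathbf T_\tau^*\le(3/2)^{2L}(2LK^2)^{2d}.
\end{equation}

\medskip\noindent\emph{Step 4: a lower bound.} This is Szeg\H{o}'s inequality for block Toeplitz matrices, and we include its short proof. For $|\xi|=1$, let
\[
\Phi(\xi)=(\cP(x(\xi))+Z)(\cP(x(\xi))+Z)^*.
\]
For a vector $u$ with blocks $u_\ell\in\mathbb C^d$, $1<\ell<L$, let $\hat u(\xi)=\sum_\ell u_\ell\xi^{-\ell}$. The blocks of $u^*\mathbf T_\tau$ are the Fourier coefficients of $\hat u^*(\cP(x(\xi))+Z)$. By Parseval's identity,
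\[
u^*\mathbf T_\tau\mathbf T_\tau^*u=\oint\hat u^*\Phi\hat u,\qquad \|u\|^2=\oint\|\hat u\|^2 .
\]
For a unit vector $u$ and $\epsilon>0$, the spectral theorem and the concavity of the logarithm give
\[
\log\big(u^*\mathbf T_\tau\mathbf T_\tau^*u+\epsilon\big)\ge\oint\hat u^*\log(\Phi+\epsilon I)\,\hat u .
\]
Sum this over an orthonormal eigenbasis of $\mathbf T_\tau\mathbf T_\tau^*$. For any orthonormal basis, $\sum_u\hat u\hat u^*=(L-2)I_d$. Letting $\epsilon\to0$ and using \eqref{eq:det}, we obtain
\begin{equation}\label{eq:below}
\log\det\mathbf T_\tau\mathbf T_\tau^*\ge(L-2)\oint\log\det\Phi=2(L-2)\oint\log|1+\tau\varphi(x(\xi))| .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} Combine \eqref{eq:above} and \eqref{eq:below}, and use $L/(L-2)\le3$. This gives
\[
\oint\log|1+\tau\varphi(x(\xi))|\le\frac{d\log(2LK^2)}{L-2}+3\log\frac32 .
\]
Average over the argument of $\tau$. By Jensen's formula, the left side becomes $\oint\log^+\big(|\varphi(x(\xi))|/(2K)\big)$. Since $2(3/2)^3<7$, this proves \eqref{eq:mean}.

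Finally, $F(\zeta)=\zeta^D\varphi(x(1/\zeta))$ is a polynomial, so $\log|F|$ is subharmonic. The Poisson kernel at a point $\zeta$ of the open unit disc is at most $(1+|\zeta|)/(1-|\zeta|)$. Hence
\[
\log|F(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}\oint\log^+|F| .
\]
The mean on the right equals the left side of \eqref{eq:mean}. Taking $\zeta=1/\xi$ proves the lemma. \qed

\end{document}
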